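# The work gained by overruling measurements in a finite-time information machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodic two-state information machine of Bauer, Barato and Seifert, with their transition rates and independent symmetric measurement errors. A machine overrules a measurement if it lifts the level just measured as occupied. We prove that, for every period and every error probability, some machine that never overrules extracts at least the fraction $3-2\sqrt2$ of the maximal long-run work. This constant is sharp. The unbounded advantage of history-dependent over memory-less feedback therefore does not require overruling. In the limit of short periods and vanishing information rate, we also determine the maximal work exactly when overruling is allowed with frequency at most $\phi$. In units of the information per measurement, it rises from $3-2\sqrt2$ at $\phi=0$ to $1$ at $\phi=1/2$, with a deficit asymptotic to $(4/\sqrt3)(1/2-\phi)^{3/2}$.

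## 1. Introduction

Feedback can convert information into work, up to a limit set by the mutual information acquired in the measurements [1, 2]. How much of this limit is accessible in finite time depends on the protocol, and on how the controller combines a noisy measurement with earlier ones.

For Brownian systems these questions have been studied with optimal protocols and optimal filters [3–6]. In particular, a linear demon at maximal power approaches unit efficiency when its measurements are poor [4]. For a two-state system, Bauer, Barato and Seifert [7] introduced a machine that maximizes the work of each period given all past measurements. Beyond a critical line it sometimes lifts the level just measured as occupied. We call this *overruling* the measurement. Their simulations show that the gain over a memory-less machine is large where the frequency $\phi$ of overruling is large, and they identified overruling as the main source of this gain.

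The transition was later related to hidden Markov models, for which the onset of disagreement between filter and last observation can be calculated [8, 9]. Naive and Bayesian feedback have also been compared experimentally [10]. These works locate thresholds or compare particular schemes. To our knowledge, there is no bound on what overruling is worth when all protocols are admitted.

In this paper we obtain such a bound for the model of [7]. For all periods and errors, overruling increases the maximal work by at most the factor $3+2\sqrt2\approx5.83$, and no smaller constant is valid. In contrast, the factor gained from memory is unbounded even without overruling. For short periods and vanishing information rate, we also find the exact trade-off between work and $\phi$. We use the speed limit of [11] and the standard methods of potential functions and Lagrange multipliers for Markov decision processes [12].

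Section 2 collects estimates for one period, and Sec. 3 defines the machines. The sharp factor is derived in Sec. 4 and the trade-off in Sec. 5. Section 6 contains our conclusions.

## 2. Work extraction in a single period

### 2.1 Model

The system has states $x=\pm1$, and $k_BT=1$. Both energies vanish before and after a period of length $t$. A protocol is a bounded, piecewise continuous function $E_\tau$ on $[0,t]$. If $E_\tau>0$, level $-1$ is lifted to energy $E_\tau$. If $E_\tau<0$, level $+1$ is lifted to $|E_\tau|$. As in [7], the upward rate is $e^{-|E_\tau|}$ and the downward rate is $1$.

Let $b_\tau$ be the mean of $x$, with $b=b_0$ and $b'=b_t$. The fluxes out of the two states are $f_\pm=\min\{1,e^{\mp E_\tau}\}(1\pm b_\tau)/2$. The master equation and the mean extracted work are

$$\dot b_\tau=-2j,\qquad w=\int_0^tE_\tau\, j\,d\tau,\qquad j\equiv f_+-f_-. \tag{1}$$

The entropy of the system is $\ln2-\Phi(b_\tau)$, where

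$$\Phi(b)=\int_0^b\operatorname{artanh}y\,dy=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}. \tag{2}$$

### 2.2 Upper bounds

The following inequalities are proved in Appendix A. Every protocol satisfies

$$w\le\Phi(b)-\Phi(b')-\frac{(b-b')^2}{2t}\qquad\text{and}\qquad w\le \frac te. \tag{3}$$

The first is a case of the speed limit [11], and the second is the maximal power found in [7, 8].

For $t\le1$, $0\le s\le1$ and $\theta=1-s$, we also have

$$w\le\theta[\Phi(b)-\Phi(b')]+\tfrac12s^2t\,b^2. \tag{4}$$

If, in addition, $b\neq0$ and $bE_\tau\le0$ throughout the period, then

$$w\le\theta[\Phi(b)-\Phi(b')]-\tfrac12\theta(1-e^{-4t})\,b^2. \tag{5}$$

### 2.3 Explicit protocols

Take $b>0$; the case $b<0$ is its mirror image, and for $b=0$ we set $E_\tau=0$. A smooth path with $0<j\le b_\tau$ is generated by

$$E_\tau=\ln\frac{1+b_\tau}{1-b_\tau+2j}\ \ge\ \frac{2(b_\tau-j)}{1+j}\ \ge\ 0, \tag{6}$$

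where we used $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$.

The *proportional protocol* has $j=\nu b_\tau$ with $0<\nu<1$. Inserting (6) into (1) gives

$$b'=e^{-2\nu t}b,\qquad w\ge\frac{1-\nu}{2}\,\frac{b^2-b'^2}{1+\nu|b|}. \tag{7}$$

The *constant-current protocol* has constant $j$ and gives

$$w\ge\frac{w_{\rm lin}}{1+|j|},\qquad w_{\rm lin}\equiv\frac{b^2-b'^2}{2}-\frac{(b-b')^2}{2t}\ge0. \tag{8}$$

Finally, *waiting* means $E_\tau=0$, so that $w=0$ and $b'=e^{-2t}b$.

## 3. Feedback with limited overruling

### 3.1 Noisy measurements

Each period begins with a measurement $m=\pm1$, which is wrong independently with probability $0\le\epsilon<1/2$. We write

$$\delta\equiv1-2\epsilon,\qquad\gamma\equiv\delta^2/t,\qquad I_0\equiv\Phi(\delta).$$

Here $I_0$ is the largest information one measurement can provide. It obeys $\delta^2/2\le I_0\le\delta^2\ln2$, so $\gamma$ measures the available information rate.

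From now on, means of $x$ are conditioned on everything the controller knows. If $a$ is the mean before a measurement and $b$ the mean after it, Bayes' rule gives

$$P(m|a)=\frac{1+\delta ma}{2},\qquad b=\frac{a+\delta m}{1+\delta ma}=a+\frac{\delta m(1-a^2)}{1+\delta ma}. \tag{9}$$

Thus $\mathbb E[b|a]=a$, $\mathbb E[mb|a]=\delta$ and $|b-a|\le2\delta$. The variance $\Delta=\delta^2(1-a^2)^2/(1-\delta^2a^2)$ of $b$ satisfies

$$\delta^2(1-2a^2)\le\Delta\le\delta^2(1-a^2). \tag{10}$$

The mutual information is $I=\mathbb E[\Phi(b)|a]-\Phi(a)=\Phi(\delta)-\Phi(\delta a)\le I_0$. From (2) and $1-a^{2k}\le k(1-a^2)$,

$$I\le\tfrac12(1-a^2)\,\delta\operatorname{artanh}\delta. \tag{11}$$

We need one more property of (9). Let $F\ge0$ be even, with $F(0)=0$ and $F(b)/b$ nondecreasing for $b>0$. Then

$$\mathbb E[F(b)\mathbf 1_{mb>0}\,|\,a]\ge\frac{1+\delta}{2}\,\mathbb E[F(b)|a]. \tag{12}$$

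For $|a|\le\delta$ this is clear, since both outcomes have $mb\ge0$. For $a>\delta$, the outcomes $m=\pm1$ give $b_+\ge b_->0$ and $P(\pm1|a)\,b_\pm=(a\pm\delta)/2$. Their contributions to $\mathbb E[F|a]$ therefore have ratio at least $(a+\delta)/(a-\delta)\ge(1+\delta)/(1-\delta)$. The case $a<-\delta$ is symmetric.

### 3.2 General and obedient machines

A *machine* starts from $a=0$. It chooses each protocol as a function of all measurements so far and of an independent random seed. We set $\chi=1$ if a period overrules its measurement, that is, if $mE_\tau<0$ at some time, and $\chi=0$ otherwise. A machine that never overrules is *obedient*.

Brackets denote the expectation averaged over the first $N$ periods. The final value $b'$ of one period is the value $a$ of the next. Hence, for bounded $f$,

$$\langle f(b')\rangle=\langle f(a)\rangle+O(1/N), \tag{13}$$

uniformly over machines. We always let $N\to\infty$ first, along subsequences on which the relevant averages converge, and omit these boundary terms.

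The maximal work per period with overruling frequency at most $\phi$ is

$$W(\phi)\equiv\limsup_{N\to\infty}\ \sup\{\langle w\rangle:\langle\chi\rangle\le\phi\}. \tag{14}$$

We write $W_{\rm ob}=W(0)$ and $W_{\max}=W(1)$. The optimized machine of [7] extracts at most $W_{\max}$, and its order parameter is $\langle\chi\rangle$. By (3) and (13),

$$W_{\max}\le\min\{I_0,\ t/e\}. \tag{15}$$

### 3.3 Memory-less machine

The memory-less machine applies $mE_\tau$ with one fixed protocol $E_\tau\ge0$, so it is obedient. As shown in [7], linearity of the master equation makes its average work equal to that of a single period starting from $b=\delta$. Its maximal work $W_{\rm ml}$ therefore satisfies

$$W_{\rm ml}\ge\frac{t\delta^2}{2+2t+\delta},\qquad\text{and}\qquad W_{\rm ml}\le\frac{t\delta^2}{2}\quad\text{for }t\le1. \tag{16}$$

These bounds follow from (8) with $b'=\delta/(1+t)$ and from (4) with $s=1$.

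## 4. Gain from overruling

**Theorem 1.** *Let $c=3-2\sqrt2$. For the model above, with any $t>0$ and $0\le\epsilon<1/2$,*

$$c\,W_{\max}\le W_{\rm ob}\le(c+2\sqrt t\,)\,I_0. \tag{17}$$

*If $\gamma\le1$, then also*

$$W_{\max}\ge(1-\sqrt\gamma)^2\,\delta^2/2. \tag{18}$$

*Consequently $W_{\rm ob}/W_{\max}\to c$ as $t\to0$ and $\gamma\to0$, so $c$ is the best possible constant.*

We prove the first inequality of (17) in two parameter regions and then turn to sharpness.

### 4.1 Precise measurements or long periods

Here the memory-less machine suffices. For $\delta\ge1/2$, equations (15) and (16) give

$$\frac{W_{\max}}{W_{\rm ml}}\le\frac{(2+\delta)W_{\max}}{t\delta^2}+\frac{2W_{\max}}{\delta^2}\le\frac{10}{e}+2\ln2<5.1.$$

For $\delta\le1/2$ and $t\ge0.3$, we use $I_0/\delta^2\le4\Phi(1/2)<0.53$ to obtain

$$W_{\max}/W_{\rm ml}\le0.53\,(2+2.5/0.3)<5.5.$$

Both values are below $1/c=3+2\sqrt2$.

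### 4.2 The waiting machine

Now let $\delta\le1/2$ and $t\le0.3$. Define $s\in(0,1)$ by

$$\frac{s^2}{1-s}=\Gamma\equiv(1+\delta)\gamma,$$

and set $\theta=1-s$. For these $\delta$,

$$\frac{\operatorname{artanh}\delta}{\delta}\le1+\frac{\delta^2}{3(1-\delta^2)}\le1+\frac\delta4\le(1+\delta)(1-\delta^2).$$

Hence (11) gives $\theta I\le\frac12s^2t(1-\delta^2)(1-a^2)$. Averaging (4) yields $\langle w\rangle\le\langle\theta I+\frac12s^2t(a^2+\Delta)\rangle$ for every machine. With (10), we conclude that

$$W_{\max}\le s^2t/2. \tag{19}$$

We compare this bound with the following obedient machine. If $mb>0$, it applies the proportional protocol with $\nu=\sqrt2-1$. Otherwise it waits. Put

$$V=\langle b^2\rangle,\qquad r=1-e^{-4\nu t},\qquad G=1+\nu\langle|b|^3\rangle/V\le1+\nu.$$

An active period reduces $b^2$ by $rb^2$. A waiting period reduces it by $(1-e^{-4t})b^2\le rb^2/\nu$. By (12), active periods carry at least half of $V$. Therefore

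$$\langle\Delta\rangle=\langle b^2-b'^2\rangle\le\frac{1+\nu}{2\nu}\,rV\equiv tQ. \tag{20}$$

Next apply (12) to $F=b^2/(1+\nu|b|)$. The Cauchy–Schwarz inequality gives $\langle F\rangle\ge V/G$, so (7) implies

$$\langle w\rangle\ge\frac{(1-\nu)(1+\delta)rV}{4G}=\frac{\nu(1-\nu)}{1+\nu}\,\frac t2\,(1+\delta)\frac QG. \tag{21}$$

Our choice of $\nu$ maximizes the first factor on the right, and the maximum is $c$.

It remains to show that $(1+\delta)Q/G\ge s^2$. We have $\langle a^2\rangle=\langle b'^2\rangle\le(1-r)V$ and $r/(1-r)\ge4\nu t$. Thus

$$2\langle a^2\rangle\le\frac{Q}{1+\nu}\le\frac QG.$$

Equations (10) and (20) now give $Q\ge\gamma(1-Q/G)$, that is, $Q/G\ge\gamma/(G+\gamma)$. A fourth-moment estimate in Appendix B shows that

$$G\le1+s. \tag{22}$$

It follows that

$$(1+\delta)\frac QG\ge\frac{\Gamma}{1+s+\Gamma}=s^2.$$

Together with (19) and (21), this proves $W_{\rm ob}\ge cW_{\max}$.

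### 4.3 Sharpness and comparison with the memory-less machine

The second inequality of (17) follows from (4) and (5), as shown in Appendix B. Physically, weak measurements contradict the history about half of the time. In those periods an obedient machine cannot prevent the stored free energy from relaxing away.

To prove (18), apply the proportional protocol in every period, with $\nu=\sqrt\gamma/2$. Then $4\nu t\langle a^2\rangle\le\langle\Delta\rangle\le\delta^2$, so $\langle a^2\rangle\le\nu$. Equations (7) and (10) give

$$\langle w\rangle\ge\frac{1-\nu}{1+\nu}\,\frac{\langle\Delta\rangle}{2}\ge(1-2\nu)^2\,\frac{\delta^2}{2}.$$

Since $2I_0/\delta^2\to1$ as $t,\gamma\to0$, the proof of Theorem 1 is complete. ∎

Let $\alpha$ be the gain parameter of [7], so that $1-\alpha$ is the ratio of $W_{\rm ml}$ to the work of their optimized machine. Its obedient counterpart is $\alpha_{\rm ob}=1-W_{\rm ml}/W_{\rm ob}$. Theorem 1 and (16) imply

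$$1-\alpha_{\rm ob}\le\frac{1-\alpha}{c},\qquad\text{and}\qquad\frac{W_{\rm ob}}{W_{\rm ml}}\ge\frac{c\,(1-\sqrt\gamma)^2}{t}\quad\text{for }t,\gamma\le1. \tag{23}$$

Wherever $\alpha\to1$, we thus have $\alpha_{\rm ob}\to1$ with an order parameter that is exactly zero.

## 5. Maximal work and order parameter

### 5.1 Exact trade-off

Let $\Lambda_0=1-c=2\sqrt2-2$. For $0<\Lambda<\Lambda_0$, consider

$$q'(X)=\Lambda+q^2-\tfrac12(2X-q)^2,\qquad q(0)=0. \tag{24}$$

Let $L$ be the first positive zero of $q'$, and put $q_*=q(L)$.

**Theorem 2.** *Fix $\phi\in[0,1]$. As $t\to0$ and $\gamma\to0$, at any relative rate,*

$$\frac{W(\phi)}{I_0}\to\eta(\phi)\equiv\inf_{0<\Lambda<\Lambda_0}\left[1-(1-2\phi)\Lambda+2\phi\,q_*(\Lambda)^2\right]. \tag{25}$$

*We have $\eta(0)=c$, and $\eta(\phi)=1$ if and only if $\phi\ge1/2$. Near the two ends,*

$$\eta(\phi)-c\sim4\sqrt2\,c\,\phi\ln\frac1\phi\quad(\phi\downarrow0),\qquad1-\eta(\phi)\sim\frac4{\sqrt3}\Big(\frac12-\phi\Big)^{3/2}\quad(\phi\uparrow\tfrac12). \tag{26}$$

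Appendix C proves the stated properties of $\eta$, as well as three facts about (24):

- $L$ is finite.
- $0\le q'\le\Lambda$ on $[0,L]$.
- The quantity $\mu\equiv(2L-q_*)^2=2\Lambda+2q_*^2$ takes every positive value as $\Lambda$ varies.

We extend $q$ to an odd function that is constant for $X\ge L$. Then $q'$ is Lipschitz and $\psi(X)=\int_0^Xq$ is convex. Since $2X-q$ is increasing, the identity

$$q'-q^2+\tfrac12h=\Lambda,\qquad h(X)\equiv\min\{(2X-q)^2,\mu\}, \tag{27}$$

holds on the whole line. Below, $\Lambda$ is fixed, and $o(1)$ refers to $t,\gamma\to0$, uniformly over histories and machines.

### 5.2 Bound for all machines

Introduce the scaled variables

$$Y=\frac a{\sqrt\gamma},\qquad X=\frac b{\sqrt\gamma},\qquad v=\frac{b'-b}{t\sqrt\gamma}.$$

The increment $X-Y$ has conditional mean zero and size at most $2\sqrt t$. By (10), its variance is $t(1+O(\gamma))$ wherever $q'(Y)\ne0$. Taylor's formula therefore gives

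$$\mathbb E[\psi(X)|a]-\psi(Y)=\tfrac t2\,[q'(Y)+o(1)].$$

Using (13), we obtain

$$\langle v^2+\mu\chi\rangle=\langle C+q'(Y)\rangle+o(1),\qquad C\equiv v^2+\frac2t[\psi(X+vt)-\psi(X)]+\mu\chi. \tag{28}$$

We claim that in every period

$$C\ge-q(X)^2+h(X)\,\mathbf 1_{mX<0}-o(1). \tag{29}$$

Convexity of $\psi$ gives $C\ge(v+q)^2-q^2+\mu\chi$. This settles all cases except $mX<0$ with $\chi=0$. In that case, take $X>0$ by symmetry. Then $E_\tau\le0$, so $j\ge b_\tau$ and $b'\le e^{-2t}b$. Hence $v\le-2X(1-t)$. Because $2X-q\ge X$, for $t<1/2$ we get

$$(v+q)^2\ge(1-2t)^2(2X-q)^2\ge h-4t\mu,$$

which proves (29).

We now average over $m$. If $|a|>\delta$, the event $mX<0$ has probability $(1-\delta|a|)/2=1/2+o(1)$. If $|a|\le\delta$, it does not occur, but then $h(Y)\le4t$. Since $q^2$ and $h$ are bounded and Lipschitz, the right side of (29) has conditional mean $-q(Y)^2+h(Y)/2+o(1)$. Equations (27) and (28) yield

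$$\langle v^2+\mu\chi\rangle\ge\Lambda-o(1).$$

Finally, (3) gives $\langle w\rangle\le I_0-\delta^2\langle v^2\rangle/2$. Every machine therefore satisfies

$$\frac{2\langle w\rangle}{\delta^2}-\mu\langle\chi\rangle\le1-\Lambda+o(1). \tag{30}$$

### 5.3 A machine attaining the bound

Let the machine wait if $mX<0$ and $|X|\le L$. Otherwise it applies the constant-current protocol with $v=-q(X)$. This is admissible for $t\le1/2$, because $|j|\le|b|/2\le|b'|$. The machine overrules exactly when $mb<0$ and $|b|>L\sqrt\gamma$.

In active periods, $C=-q^2+\mu\chi+O(t)$. In waiting periods, $v=-2X+O(t)$ and $C=(2X-q)^2-q^2+O(t)$. Thus (29) is an equality up to $o(1)$, and $\langle v^2+\mu\chi\rangle=\Lambda+o(1)$.

To evaluate the work, note that $|b'|\le|b|$ always, and $b^2-b'^2\ge t\sqrt\gamma\,q_*|b|$ for $|X|>L$. Since $\langle b^2-b'^2\rangle=\langle\Delta\rangle\le\delta^2$,

$$\langle a^2\rangle\le\langle|b|\rangle\le\sqrt\gamma\,(L+1/q_*)=o(1).$$

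By (10), the expression $w_{\rm lin}$ of (8), averaged over all periods, equals $\frac12\delta^2[1-\langle v^2\rangle+o(1)]$. In active periods, (8) applies with $|j|\le\sqrt\gamma\,q_*/2$. In waiting periods, $w=0$ and $w_{\rm lin}=O(t\delta^2)$. Hence $2\langle w\rangle/\delta^2\ge1-\langle v^2\rangle-o(1)$, and this machine attains (30).

It remains to impose the constraint on $\langle\chi\rangle$. Let $U_N(\phi)$ be the supremum in (14) multiplied by $2/\delta^2$. It is nondecreasing and lies in $[0,2]$. It is also concave, because the seed can select between two machines. For $\phi>0$ it therefore has a supporting line with slope in $[0,2/\phi]$, which gives

$$U_N(\phi)=\min_{0\le\mu\le2/\phi}[U_N^*(\mu)+\mu\phi],\qquad U_N^*(\mu)\equiv\sup_{\text{machines}}\Big[\frac{2\langle w\rangle}{\delta^2}-\mu\langle\chi\rangle\Big].$$

We have shown that $U_N^*(\mu(\Lambda))\to1-\Lambda$ when $N\to\infty$ and then $t,\gamma\to0$. The functions $U_N^*$ are $1$-Lipschitz and $\mu(\Lambda)$ covers $(0,\infty)$, so they converge uniformly on $[0,2/\phi]$. Values $\mu>2/\phi$ do not affect the infimum in (25). This proves (25) for $\phi>0$, and the case $\phi=0$ follows from Theorem 1. ∎

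## 6. Conclusion

In the two-state machine of [7], memory can increase the extracted work by an arbitrarily large factor, while overruling adds at most the sharp factor $3+2\sqrt2$. To obtain an unbounded gain, it is enough to adapt the protocol to the history and to wait whenever the latest measurement appears unreliable.

Overruling is, however, needed to extract the full information $I_0$ at short periods and vanishing information rate. There the deficit closes only as the overruling frequency approaches one half.

Both theorems use the rates of [7] and, as in that work, do not charge for operating the controller. The exact function $W(\phi)$ away from the limit of Theorem 2 remains open.

## Appendix A. Single-period inequalities

In pointwise formulas we write $b$ and $E$ for $b_\tau$ and $E_\tau$, and set $\ell=2\operatorname{artanh}b$. For $\tau>0$ we have $|b|<1$, $\dot\Phi=-\ell j$ and $\ln(f_+/f_-)=\ell-E$. Since $f_++f_-\le1$,

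$$Ej+\dot\Phi=-j\ln\frac{f_+}{f_-}\le-\frac{2j^2}{f_++f_-}\le-\frac{\dot b^2}{2}.$$

Integration and the Cauchy–Schwarz inequality give the first part of (3). The second follows from $Ej\le|E|e^{-|E|}\le1/e$.

Next we show that, for all $E$ and $0\le\theta\le1$,

$$(E-\theta\ell)\,j\le\tfrac12(1-\theta)^2b^2. \tag{A.1}$$

Take $b\ge0$ by symmetry. The left side is positive only if $\theta\ell<E<\ell$, and then $j=\frac12(1-b)(e^{\ell-E}-1)$. Write $\ell-E=su$, with $s=1-\theta$ and $0<u<\ell$. Then $E-\theta\ell=s(\ell-u)$ and $e^{su}-1\le s(e^u-1)$. It therefore suffices to treat $\theta=0$.

In that case $j=yb$ with $0<y<1$. Applying $\ln z\le(z-1)/\sqrt z$, valid for $z\ge1$, to the logarithm in (6) gives

$$Ej\le\frac{2y(1-y)b^2}{\sqrt D},\qquad D=(1+b)(1-b+2by).$$

For $y\ge1/2$ we have $D\ge1$. For $y<1/2$, concavity in $b$ gives $D\ge\min\{1,4y\}$. In both cases $D\ge16y^2(1-y)^2$, which proves (A.1).

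To obtain (4), let $P=\theta\Phi(b)+kb^2/2$ with $k=s^2(t-\tau)\le s$. Then

$$Ej+\dot P=(E-\theta\ell-2kb)\,j-\tfrac12s^2b^2.$$

Since $2|b|\le|\ell|$, we can write $\theta\ell+2kb=\theta'\ell$ with $\theta\le\theta'\le1$. By (A.1), $Ej+\dot P\le0$, and integration gives (4).

For (5), suppose the initial mean is positive and $E\le0$. Keep the preceding $P$ for $b\le0$. For $b>0$, use

$$P=\theta\Phi(b)-Kb^2/2,\qquad K=\theta(1-e^{-4(t-\tau)}).$$

The combined function is continuously differentiable across $b=0$. For $b>0$ we have $j\ge b$ and $\ell\ge2b$, so

$$Ej+\dot P=(E-\theta\ell+2Kb)\,j+2(\theta-K)b^2\le0.$$

Integration gives (5).

## Appendix B. Estimates for obedient machines

*Proof of (22).* Put $d=b-a$. Equation (9) gives $\mathbb E[d|a]=0$, $a\,\mathbb E[d^3|a]\le0$ and $\mathbb E[d^4|a]\le4\delta^2\Delta$. Hence

$$\mathbb E[b^4|a]-a^4\le6a^2\Delta+4\delta^2\Delta\le6\delta^2\,\mathbb E[b^2|a].$$

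The waiting machine has $|b'|\le e^{-2\nu t}|b|$ in every period. By (13), $(1-e^{-8\nu t})\langle b^4\rangle\le6\delta^2V$. For $t\le0.3$ we have $8\nu t<1$, and so $1-e^{-8\nu t}\ge8\nu t(1-e^{-1})$. The Cauchy–Schwarz inequality now yields

$$(G-1)^2\le\frac{\nu^2\langle b^4\rangle}{V}\le\frac{3\nu\gamma}{4(1-e^{-1})}<\frac\gamma2.$$

If $s<1/2$, then $\gamma\le\Gamma\le2s^2$, and (22) follows. If $s\ge1/2$, it follows from $G-1\le\nu<1/2$.

*Proof of the upper bound in (17).* For $t>0.18$ we have $c+2\sqrt t>1$, so (15) suffices. For $t\le0.18$, set

$$\theta=c+\tfrac12\sqrt t\le0.384,\qquad A=(1-\theta)^2t\le0.69\,t,\qquad B=\theta(1-e^{-4t})\ge4\theta t(1-2t).$$

Using $(1-c)^2=4c$, we find

$$B-A\ge t\,\big(2\sqrt{2t}-t/4-8\theta t\big)\ge1.4\,t^{3/2}.$$

For an obedient machine, apply (4) when $mb\ge0$ and (5) when $mb<0$. The quadratic terms are $Ab^2/2$ and $-Bb^2/2$, respectively. If $|a|>\delta$, their conditional mean is, by (9), at most

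$$\frac{A(|a|+\delta)^2-B(|a|-\delta)^2}{4}\le\frac{AB\,\delta^2}{B-A}.$$

If $|a|\le\delta$, it is at most $A\delta^2$, which is smaller. Averaging and using $\delta^2\le2I_0$, we obtain

$$\frac{W_{\rm ob}}{I_0}\le\theta+2A+\frac{2A^2}{B-A}\le c+(0.5+0.59+0.69)\sqrt t<c+2\sqrt t.$$

## Appendix C. The limiting curve

Equation (24) can be written as

$$q'=\Lambda+\tfrac12q^2+2Xq-2X^2=\Lambda-\tfrac12(\Lambda_0X-q)\big(q+(\Lambda_0+4)X\big).$$

For small $X>0$ we have $0<q<\Lambda_0X$. In this region $q'\le\Lambda$, so $0\le q\le\Lambda X$ persists as long as $q'>0$. Up to the first zero of $q'$, therefore,

$$\Lambda-2X^2\le q'\le\Lambda-2(\Lambda_0-\Lambda)X^2. \tag{C.1}$$

In particular, $L$ is finite. The condition $q'(L)=0$ gives $(2L-q_*)^2=2\Lambda+2q_*^2$.

Since $q''(L)=2q_*-4L<0$, both $L$ and $\mu$ depend continuously on $\Lambda$. As $\Lambda\to0$, (C.1) gives $L=O(\sqrt\Lambda)$ and $\mu\to0$. As $\Lambda\to\Lambda_0$, the solution and its derivative converge on compact intervals to $\Lambda_0X$ and $\Lambda_0$. Then $L\to\infty$ and $\mu\ge L^2\to\infty$. Thus $\mu$ takes all positive values. The identities $\eta(0)=c$ and $\eta(\phi)=1$ for $\phi\ge1/2$ now follow directly from the definition.

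*Behaviour near $\phi=1/2$.* Put $\zeta=1/2-\phi>0$, so that

$$1-\eta=\sup_\Lambda\,[2\zeta\Lambda-2\phi q_*^2].$$

Integrating the lower bound in (C.1) up to $\sqrt{\Lambda/2}\le L$ gives $q_*^2\ge2\Lambda^3/9$ for every $\Lambda$. For small $\Lambda$, we have $q'=\Lambda-2X^2+O(\Lambda^2)$ on $[0,L]$, and hence $q_*^2=\frac29\Lambda^3(1+O(\Lambda))$. This expansion shows that $\eta<1$ whenever $\zeta>0$. The lower bound on $q_*$ gives

$$1-\eta\le\frac{4\zeta^{3/2}}{\sqrt{6\phi}},$$

and the choice $\Lambda=\sqrt{3\zeta}$ attains this bound asymptotically as $\zeta\to0$.

*Behaviour near $\phi=0$.* Put $\kappa=\Lambda_0-\Lambda$ and $g=\Lambda_0X-q$. Then

$$\eta-c=\inf_\kappa\,[\kappa+\mu\phi],\qquad g'=\kappa+2\sqrt2\,Xg-\tfrac12g^2,\qquad g(0)=0.$$

On $[0,L]$ we have $0\le g\le\Lambda_0X$ and $g'\le\Lambda_0$, which imply $Xg\le1$ and $g\le1$. Consequently

$$\kappa+(2\sqrt2X-\tfrac12)\,g\le g'\le\kappa+2\sqrt2\,Xg.$$

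Integration gives $\ln(g/\kappa)=\sqrt2X^2+O(X)$ for $1\le X\le L$. At the endpoint, $g'(L)=\Lambda_0$ implies $\Lambda/(2\sqrt2)\le Lg(L)\le1$. As $\kappa\to0$, it follows that $\sqrt2L^2\sim\ln(1/\kappa)$ and

$$\mu\sim2\Lambda_0^2L^2\sim4\sqrt2\,c\ln(1/\kappa).$$

Choosing $\kappa=\phi$ gives the upper bound for the first relation in (26). For the lower bound, if $\kappa\ge\phi\ln^2(1/\phi)$, the term $\kappa$ alone suffices. For all smaller $\kappa$, we have $\mu\ge(1-o(1))\,4\sqrt2\,c\ln(1/\phi)$.
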